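# Learning Simple Belief Networks without the Faithfulness Assumption

Claude

*Autonomous unpublished manuscript*

Simple graphs are the directed acyclic graphs with at most one directed path between any two nodes. The known methods for learning them either condition on all the remaining variables or assume that dependences never cancel. We prove that linear models need neither device. Our algorithm reads only pairwise correlations and runs in polynomial time, with an exponent that does not depend on the degrees. For $n$ Gaussian variables with at most $d$ parents each and noise variances bounded below, it uses $O(d^3\kappa^{-2}\log n)$ observations, finds every arc of strength at least $\kappa$, and reports no false adjacency. The dependence on $n$ and $\kappa$ is optimal. Weak arcs, cancellations and the number of children are unrestricted. The algorithm also directs the edges, producing a simple graph of nearly optimal likelihood. We characterize all the simple graphs that explain the same correlations, and we recover the skeleton from $O(\log n)$ observations for binary networks with positive probability tables and correlated arcs.

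## I. INTRODUCTION

A belief network encodes independence relationships by means of a directed acyclic graph (dag) [1]. Algorithms that learn the graph from independence tests [2] usually assume that the distribution has no other independences. This is called *faithfulness*, or dag-isomorphism. With finite samples even this is insufficient for uniform guarantees [3], and one also assumes that the dependences stay away from zero [4]. That stronger assumption excludes a large part of the parameter space, even for very plain graphs [5].

The known alternatives have their own costs. Searches over orderings [6, 7] and conservative testing [8] weaken faithfulness, but take exponential time in the worst case. Other methods require equal noise variances [9] or non-Gaussian noise [10]. Trees and polytrees are the exception: a linear model on such a graph can be learned quickly from $O(\log n)$ observations, with conditions on single arcs only [11–13]. The reason is that two nodes are joined by at most one trail, so nothing can cancel.

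The natural next class is that of *simple graphs*. They may have quadratically many arcs and unbounded treewidth, and they include all two-layer diagnostic networks. Geiger, Paz and Pearl [14] learn them under a weak assumption about marginal dependence, using tests that condition on $n-2$ variables. De Campos and Huete [15] reduce the conditioning sets to at most one variable, and point out that the price is faithfulness. Later work on low-order tests [16, 17] still assumes faithfulness at the orders tested. Estimators of the inverse covariance matrix [18–20] could replace the large tests of [14], but their guarantees deteriorate as nodes acquire more children.

We ask whether one can have both advantages: statistics on very few variables, and no assumption about cancellation. The answer is positive.

- In a linear model on a simple graph, rough estimates of the pairwise correlations determine all the strong arcs, with no false adjacency, in polynomial time (Theorem 2). The accuracy required is independent of $n$ and of the number of children.
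- The edges found can be directed, also in polynomial time, into a simple graph that fits the distribution (Theorem 3). The ambiguity that remains with exact data is described completely (Theorem 1).
- For binary networks with positive tables and correlated arcs, the skeleton can be found from $O(\log n)$ observations without any linearity (Theorem 4).

To our knowledge, guarantees like the first two, with no condition on cancellations, equality of variances or non-Gaussianity, were available only for polytrees.

Our main tool is a linear program whose constraints resemble those of the Dantzig selector [21] and of sign-constrained regression [22]. We strengthen it by one round of *probing*, a standard technique of integer programming [23]. Its analysis rests on a new inequality along the tree of descendants of a node.

Section II fixes the notation. Section III studies linear models on simple graphs and shows where the earlier algorithms fail. Section IV develops a test for arcs, and Section V gives the learning algorithm. Section VI treats binary variables, and Section VII lists what remains open. All the proofs are in the Appendix.

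## II. PRELIMINARIES

Let $G$ be a dag on a set $U$ of $n$ variables. We write $\mathrm{Pa}(x)$ for the parents of $x$ and $\mathrm{De}(x)$ for its descendants. Every node counts as its own ancestor and descendant. The *skeleton* of $G$ is obtained by forgetting directions. Two dags are *Markov equivalent* if they have the same skeleton and the same head to head connections between nonadjacent nodes [24].

**DEFINITION 1.** *A dag is* simple *if no two parents of a node have a common ancestor.*

Equivalently, there is at most one directed path between any two nodes. Again equivalently, no two children of a node have a common descendant.

**DEFINITION 2.** *A* linear model *on $G$ consists of variables of mean zero and variance one such that*

$$y=\sum_{x\in \mathrm{Pa}(y)}\beta_{xy}\,x+e_y\qquad (y\in U),$$

*where the $\beta_{xy}$ are nonzero and the noises $e_y$ are uncorrelated, with variances $\omega_y>0$. It is a* $(d,\lambda)$-model *if every node has at most $d$ parents and $\omega_y\ge\lambda$.*

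Unit variance is only a choice of scale. Throughout, $d\ge 1$ and $0<\kappa,\lambda\le1$. The correlation matrix, which is nonsingular, is denoted by $\rho$.

**DEFINITION 3.** *An* $\varepsilon$-estimate *is a symmetric matrix $r$ with unit diagonal and entries in $[-1,1]$, such that $|r_{uv}-\rho_{uv}|\le\varepsilon$ for all $u,v$. Two distinct nodes form a* strong pair *if $|r_{uv}|\ge 3\kappa/4$, and are* unrelated *if $|r_{uv}|\le\varepsilon$.*

For Gaussian variables, or variables with uniformly bounded sub-Gaussian norms, the sample correlations of $O(\varepsilon^{-2}\log(n/\alpha))$ independent observations form an $\varepsilon$-estimate with probability at least $1-\alpha$. This follows from Bernstein's inequality and a union bound.

We measure the lack of fit of a dag $H$ by

$$L(H)=\tfrac12\sum_{x\in U}\ln \operatorname{Var}(x\mid \mathrm{Pa}_H(x))-\tfrac12\ln\det\rho ,$$

where $\operatorname{Var}(x\mid S)$ is the residual variance of the linear regression of $x$ on $S$. For Gaussian variables, $L(H)$ is the Kullback–Leibler divergence from the true distribution to the closest network on $H$.

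## III. LINEAR MODELS ON SIMPLE GRAPHS: BASIC RESULTS

The following properties hold for every choice of coefficients.

**PROPOSITION 1.** *In a linear model on a simple graph:*

*(a) Nodes with no common ancestor are uncorrelated.*

*(b) On every arc $\beta_{xy}=\rho_{xy}$, and $\sum_{x\in \mathrm{Pa}(y)}\rho_{xy}^2=1-\omega_y$.*

*(c) If $b\to a$ and $b\in \mathrm{De}(p)$, then the other parents of $a$ have no common ancestor with $p$, and $\rho_{pa}=\rho_{pb}\rho_{ba}$.*

*(d) $\operatorname{Cov}(e_a,z)$ equals $\omega_a\rho_{az}$ if $z\in \mathrm{De}(a)$, and is zero otherwise.*

*(e) Distinct nodes $x,y$ are adjacent if, and only if, $\rho_{xy}\ne0$ and $(\rho^{-1})_{xy}\neq0$.*

Part (e) is the rule of Geiger, Paz and Pearl [14]. It identifies the skeleton from exact data, but it is fragile. Attach $\Delta$ new children to each end of an arc, with coefficients $1/\sqrt2$. The partial correlation of the two ends given all the other variables falls to $O(1/\Delta)$, although the arc itself is unchanged.

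Tests of low order have a different weakness.

**Example 1.** Let $a,b$ be independent Gaussian roots, and let

$$x=\tfrac12 a+\tfrac1{\sqrt2}b+e_x,\qquad y=\tfrac1{\sqrt2}a+\tfrac12 b+e_y ,$$

with independent Gaussian noises of variance $1/4$. Then $\rho_{xy}=1/\sqrt2$ and $\rho_{ax}=\rho_{ay}\rho_{yx}$. Thus $a$ is independent of its child $x$ given $y$. Likewise $b$ is independent of $y$ given $x$. Even with exact tests, the PC algorithm [2] and algorithm CH1 of [15] return the skeleton $a-y-x-b$. They lose two true edges and keep a false one.

Cancellation can also affect the directions. The next result says exactly how.

**THEOREM 1.** *Let $\rho$ come from a linear model on a simple graph $G$. A simple graph $H$ carries a linear model with the same correlations if, and only if, it is obtained from $G$ by reversing a set $R$ of arcs such that:*

1. *every arc of $G$ pointing to an endpoint of an arc of $R$ belongs to $R$;*
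2. *the matrix $M$, with $M_{xc}=\rho_{xc}$ for $x\to c$ in $R$ and zeros elsewhere, has mutually orthogonal rows and mutually orthogonal columns.*

Markov equivalence is the case in which each row and column of $M$ has at most one nonzero entry. The smallest other case is $x=(a+b)/2+e_x$, $y=(a-b)/2+e_y$, where all four arcs can be reversed together.

## IV. A TEST FOR ARCS

In Sections IV and V we consider a $(d,\lambda)$-model on a simple graph $G$, and an $\varepsilon$-estimate $r$ with

$$\varepsilon\le \frac{\kappa\,\lambda^{5/2}}{120\,d^{3/2}}. \tag{1}$$

Suppose that $x$ is neither a parent nor a descendant of $p$. Then the noise $e_p$ is uncorrelated with $x$. By Proposition 1, it has the form $p-\sum_u t_u\rho_{pu}u$ with $t_u\in\{0,1\}$, and its covariance with any $z$ lies between $0$ and $\rho_{pz}$. We look for a variable with these properties, allowing fractional weights.

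**DEFINITION 4.** *For $t=(t_u)_{u\ne p}$, put $h_z(t)=r_{pz}-\sum_{u}t_u r_{pu}r_{uz}$, and let $\tau=5\sqrt d\,\varepsilon$. The polytope $Q(p,x)$ consists of the vectors $t$ satisfying*

- *(Q1) $0\le t_u\le1$, $\;t_x=0$, $\;\sum_u t_u\le d$ and $\sum_u t_u|r_{pu}|\le2\sqrt d$;*
- *(Q2) $\min(0,r_{pz})-\tau\le h_z(t)\le\max(0,r_{pz})+\tau$ for every $z\in U$;*
- *(Q3) $h_p(t)\ge\lambda-\tau$ and $|h_x(t)|\le\tau$.*

This polytope can be nonempty when $p\to x$ is an arc. If $x$ has many children, a combination of them with small weights imitates $x$ and evades the constraint $t_x=0$. A real parent, however, has weight one. We therefore keep only the variables that are able to take that weight.

**DEFINITION 5.** *A node $u$ is a* candidate *for $(p,x)$ if some $t\in Q(p,x)$ has $t_u=1$. The ordered pair $(p,x)$ is* rejected *if some $t\in Q(p,x)$ vanishes outside the candidates. Otherwise it is* accepted.

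Deciding this takes at most $n$ linear programs.

**PROPOSITION 2.** *If $x$ is neither a parent nor a descendant of $p$, then $(p,x)$ is rejected.*

**PROPOSITION 3.** *If $p\to x$ is an arc with $|\rho_{px}|\ge\kappa/2$, then $(p,x)$ is accepted.*

The idea of Proposition 3 is easiest to see with exact data. The ratio $h_z(t)/\rho_{pz}$ cannot increase as $z$ moves down the tree of descendants of $p$. It drops along an arc precisely when $t$ puts weight below that arc. It must drop along $p\to x$, so some proper descendant of $x$ has weight. But the ratio is already zero at $x$, and (Q2) forbids any further drop. The restriction to candidates makes this argument stable under errors, however many children $x$ has.

An accepted pair may still consist of a node and a distant descendant. Such pairs are removed by first-order tests. Example 1 shows that the conditioning variable must be restricted.

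**PROPOSITION 4.** *Let $A$ be a set of strong ordered pairs that contains every strong arc of $G$, and suppose that $x\in \mathrm{De}(p)\cup \mathrm{Pa}(p)$ for all $(p,x)\in A$. Mark $(p,x)\in A$ if some $m\ne p$ satisfies*

$$(m,x)\in A\quad\text{and}\quad |r_{px}-r_{pm}r_{mx}|\le3\varepsilon .$$

*Then the unmarked pairs, with their order ignored, are exactly the strong edges of the skeleton.*

The proofs of Propositions 2 and 3 use simplicity only at the descendants of $p$. They therefore remain valid in an arbitrary dag, for any $p$ none of whose descendants has two parents with a common ancestor.

## V. THE LEARNING ALGORITHM

**Skeleton Algorithm**

1. For each strong ordered pair $(p,x)$:
   (a) Find the candidates for $(p,x)$.
   (b) If $(p,x)$ is accepted, put it in $A$.
2. Mark pairs of $A$ as in Proposition 4.
3. Return the undirected graph $F$ formed by the unmarked pairs.

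**THEOREM 2.** *Under condition (1), every edge of $F$ belongs to the skeleton of $G$ and has $|\rho_{xy}|\ge\kappa/2$. Every arc with $|\beta_{xy}|\ge\kappa$ gives an edge of $F$.*

Consider Example 1 with exact data. The pairs $(x,y)$ and $(y,x)$ are rejected by $t_a=t_b=1$. For $(a,x)$, constraint (Q2) at $b$ forces $t_y=0$. Then $h_x=1/2$, so $Q(a,x)$ is empty and the lost arc is found. The reverse pair $(x,a)$ is rejected by $t_y=1$, which is why both orders are tried.

**COROLLARY 1.** *For Gaussian or uniformly sub-Gaussian variables, the conclusion of Theorem 2 holds with probability at least $1-\alpha$ after*

$$O\!\left(d^3\lambda^{-5}\kappa^{-2}\log(n/\alpha)\right)$$

*observations. Conversely, for $\kappa^2,\lambda\le1/2$, any method that reaches this conclusion with probability at least $1/2$ needs $\Omega(\kappa^{-2}\log n)$ observations, even for Gaussian models with $d=1$.*

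If every arc has strength at least $\kappa$, Proposition 1(b) allows us to take $d=\lfloor\kappa^{-2}\rfloor$. The whole skeleton is then recovered with no separate assumption on degrees.

We turn to the directions. The usual rule declares two uncorrelated neighbors of $x$ to be its parents. This is unsafe here, since two children may also be uncorrelated. What survives is a conditional rule: once one parent of $x$ is known, so are the others.

**DEFINITION 6.** *For an edge $p-x$ of $F$, let $B(p,x)$ consist of $p$ and the $F$-neighbors of $x$ that are unrelated to $p$. The pair $(p,x)$ is* admissible *if $B=B(p,x)$ has at most $d$ members, these are pairwise unrelated, $\sum_{q\in B}r_{xq}^2\le1-\lambda/2$, and*

$$\Big|\sum_{q\in B}r_{xq}r_{qz}\Big|\le2\kappa\sqrt d\quad\text{for every } z \text{ unrelated to } x .$$

*The* successors *of $(p,x)$ are the pairs $(x,q)$ with $x-q$ in $F$ and $q\notin B(p,x)$. The set $\mathrm{Reach}(p,x)$ consists of $x$ and the second nodes of all iterated successors.*

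**Orientation Algorithm**

1. Introduce one Boolean variable for the direction of each edge of $F$.
2. For each ordered pair $(p,x)$ with $p-x$ in $F$:
   (a) Forbid $p\to x$ if the pair is not admissible, or if $p\in \mathrm{Reach}(p,x)$.
   (b) Require that $p\to x$ imply $q\to x$ for $q\in B(p,x)$, and $x\to q$ for the other neighbors $q$ of $x$.
   (c) For each other neighbor $x'$ of $p$, forbid $p\to x$ and $p\to x'$ together if $\mathrm{Reach}(p,x)$ meets $\mathrm{Reach}(p,x')$.
3. Return any orientation $H$ satisfying these clauses.

Every clause has at most two literals, so step 3 takes linear time in the number of clauses [25].

**THEOREM 3.** *Assume (1) and $\varepsilon\le\kappa^2/10$. Then the clauses are satisfiable. Every solution $H$ is a simple graph, with at most $d$ parents per node, and*

$$L(H)\le \frac{7\,d^{5/4}\sqrt\kappa}{\lambda}\;n .$$

*If, moreover, every arc has $\beta_{xy}^2>3\kappa\sqrt d$, and any two nodes with a common parent have $|\rho_{uv}|>2\varepsilon$, then $H$ is Markov equivalent to $G$.*

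By Theorem 1, the last assertion would be false without some condition on nodes with a common parent. We close the section with some comments on efficiency.

- The two algorithms solve $O(n^3)$ linear programs, each with $O(n)$ variables and constraints, and one instance of 2-satisfiability. To keep the programs rational, round $d$ up to a perfect square.
- In the bound on $L(H)$, the number $\kappa$ is a tuning parameter and imposes nothing on the model. Taking $\kappa=(\delta\lambda/7)^2d^{-5/2}$, with $0<\delta\le1$, gives $L(H)\le\delta n$ from $\mathrm{poly}(d,1/\lambda,1/\delta)\log n$ observations.
- Taking $d=n$ and replacing $\delta$ by $\delta/n$ gives $L(H)\le\delta$, with time and sample size polynomial in $n$, $1/\lambda$ and $1/\delta$. Every adjacency of $H$ is still a true one.
- Only the entrywise error of $r$ matters. The theorems thus apply to data from any source whose correlations are close to those of a linear model on a simple graph, with conclusions about that model.

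## VI. BINARY VARIABLES

We now drop linearity and let the variables take values in $\{0,1\}$. Some visibility of the arcs is indispensable. If one of three uniform bits is a noisy parity of the other two, the distribution does not say which, and the skeleton is not identifiable. We therefore assume that the ends of each arc are correlated. Nothing is assumed about other pairs or about conditional dependences.

**THEOREM 4.** *Fix $0<\kappa\le 1$ and $0<\gamma<1/2$. Consider binary networks on simple graphs whose conditional probabilities lie in $[\gamma,1-\gamma]$ and whose arcs satisfy $|\rho_{xy}|\ge\kappa$. There are a constant $C=C(\kappa,\gamma)$ and an algorithm that recovers the skeleton, with probability at least $1-\alpha$, from $C\log(n/\alpha)$ observations. Its running time is $O(n^C\log(1/\alpha))$.*

The algorithm replaces Definition 5 by a search. It rejects $(p,x)$ if some small set $\Pi$ nearly separates $p$ from $x$, and keeps doing so whenever a few variables unrelated to $p$ are added. Tests with two such quantifiers were used for undirected models by Wu, Srikant and Ni [26]. The point here is the choice of added variables. In a simple graph, all the outside parents of the descendants of $p$, other than those of $p$ itself, are independent of $p$. Conditioning on the appropriate ones removes every cancellation of an arc leaving $p$.

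## VII. CONCLUDING REMARKS

Linear models on simple graphs share the main statistical advantage of trees. They can be learned in polynomial time from pairwise statistics and logarithmically many observations, although they admit exact cancellations and nodes with arbitrarily many children.

Several questions remain. We do not claim that the powers of $d$ and $\lambda$ are optimal, nor the rate in Theorem 3. Theorem 4 gives only the skeleton, and its exponent depends on $\kappa$ and $\gamma$. For variables with more than two values, dependence along two consecutive arcs no longer implies dependence of the endpoints, so our proof does not extend directly. Finally, we have assumed throughout that every variable is observed.

## APPENDIX

**Proof of Proposition 1.** Each variable is a linear combination of the noises of its ancestors. This gives (a) and the second case of (d). The parents of $y$ are then uncorrelated with each other and with $e_y$, which gives (b).

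In (c), a common ancestor of $p$ and another parent of $a$ would also be an ancestor of $b$, against simplicity. Taking the covariance of $p$ with the equation for $a$ now gives the product formula. The first case of (d) follows in the same way, by induction along the path from $a$ to $z$, starting with $\operatorname{Cov}(e_a,a)=\omega_a$.

For (e), let $v_c$ be the coefficient vector of $e_c=c-\sum_u\beta_{uc}u$. Then $\rho^{-1}=\sum_c v_cv_c^{T}/\omega_c$. Adjacent nodes have no common child, so exactly one term contributes to their entry, and it is nonzero. Their correlation is nonzero by (b). Nonadjacent nodes receive a contribution only if they have a common child, and then they are uncorrelated. ■

In a $(d,\lambda)$-model, part (b) implies the following bounds, which we use repeatedly:

$$\sum_{x\in \mathrm{Pa}(y)}|\rho_{xy}|\le\sqrt d,\qquad |\rho_{xy}|\le\sqrt{1-\lambda}\le1-\lambda/2\quad\text{on every arc.}$$

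The next lemma serves for both Theorem 1 and Theorem 3.

**LEMMA 1.** *Let $G'$ be obtained from the simple graph $G$ by deleting arcs, and let $H$ be an orientation of the skeleton of $G'$. Suppose that, for every $x$, the sets $\mathrm{Pa}_{G'}(x)$ and $\mathrm{Pa}_H(x)$ are equal or disjoint. Let $K$ be the set of nodes where they differ, $R$ the set of arcs of $G'$ reversed in $H$, and $C(x)=\{c: x\to c\in R\}$.*

*(a) Both ends of every arc of $R$ lie in $K$. For $x\in K$, all arcs of $G'$ into $x$ belong to $R$, and $\mathrm{Pa}_H(x)=C(x)$.*

*(b) For $x\in K$, define*

$$\omega^H_x=1-\sum_{c\in C(x)}\rho_{xc}^2,\qquad f=x-\sum_{c\in C(x)}\rho_{xc}\,c,\qquad g=\sum_{c\in C(x)}\rho_{xc}\sum_{w\in \mathrm{Pa}_G(c)\setminus\{x\}}\rho_{wc}\,w .$$

*Every $w$ occurring in the last sum has $\rho_{xw}=0$ and $\operatorname{Cov}(g,w)=-\operatorname{Cov}(f,w)$. Every $c\in C(x)$ has*

$$\operatorname{Cov}(f,c)=\rho_{xc}(\omega_x^H-\omega_c)-\operatorname{Cov}(g,c).$$

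*Proof.* Reversing an arc changes the parent sets of both its ends. At a node of $K$ the two graphs share no incoming arc. This proves (a).

Substituting the equations of the nodes $c$ gives $f=\omega^H_x x-\sum_c\rho_{xc}e_c-g$. Each $w$ has no common ancestor with $x$, so it is uncorrelated with $x$ and with every $e_c$. No child of $x$ is a descendant of another child. Taking covariances with $w$ and with $c$ gives (b). ■

**Proof of Theorem 1.** *Necessary condition.* The skeletons agree by Proposition 1(e). In either graph, if $p\to x$, then the parents of $x$ are $p$ and the neighbors of $x$ uncorrelated with $p$, by parts (a) and (c). So Lemma 1 applies with $G'=G$, and gives condition 1.

For $x\in K$, the variable $f$ is the noise of $x$ in the model on $H$. Proposition 1(d), applied to $H$, shows that $\operatorname{Cov}(f,w)=0$ whenever $\rho_{xw}=0$. Hence $\operatorname{Var}g=0$. Since $\rho$ is nonsingular, the coefficient of each $w\neq x$ in $g$ vanishes. That coefficient is $(MM^T)_{xw}$, so the rows of $M$ are orthogonal. Exchanging $G$ and $H$ gives the same for the columns.

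*Sufficient condition.* The set of endpoints of $R$ is closed under taking parents in both graphs, and the equations of the other nodes can be left unchanged. So we may restrict attention to that set. Put $\Omega=I-M^TM$ and $\Omega'=I-MM^T$. Both are diagonal. The entries of $\Omega$ are the $\omega_c$, so both are positive definite. Using $M\Omega^{-1}=\Omega'^{-1}M$, we get

$$(I-M)\Omega^{-1}(I-M)^T=\Omega^{-1}+\Omega'^{-1}-I-M\Omega^{-1}-\Omega^{-1}M^T=(I-M)^T\Omega'^{-1}(I-M).$$

The left side is the inverse covariance of the model on $G$. The right side is that of the reversed model with noise variances $\Omega'$. ■

For the next two proofs, given $t$ satisfying (Q1), put

$$v=p-\sum_u t_ur_{pu}\,u,\qquad c_z=\operatorname{Cov}(v,z).$$

Then

$$|c_z-h_z(t)|\le\varepsilon(1+2\sqrt d)\le3\sqrt d\,\varepsilon. \tag{2}$$

**Proof of Proposition 2.** Let $t$ be the indicator vector of $\mathrm{Pa}(p)$. It satisfies (Q1), since $\sum_u t_u|r_{pu}|\le\sqrt d+d\varepsilon\le2\sqrt d$. The parents are uncorrelated, so

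$$v-e_p=\sum_{u\in \mathrm{Pa}(p)}(\rho_{pu}-r_{pu})\,u$$

has standard deviation at most $\sqrt d\,\varepsilon$. With (2), this gives $|h_z(t)-\operatorname{Cov}(e_p,z)|\le4\sqrt d\,\varepsilon$.

By Proposition 1(d), $\operatorname{Cov}(e_p,z)$ is $0$ or $\omega_p\rho_{pz}$, and so lies within $\varepsilon$ of the interval between $0$ and $r_{pz}$. It equals $\omega_p$ at $z=p$ and $0$ at $z=x$. Thus (Q2) and (Q3) hold. This same vector shows that every parent of $p$ is a candidate, so the pair is rejected. ■

**Proof of Proposition 3.** The descendants of $p$ form a directed tree. Changing the sign of a variable other than $p$, in both $\rho$ and $r$, leaves $Q(p,x)$ unchanged. We may therefore assume that all the arcs of this tree have positive coefficients. Put $\mu=10d\varepsilon$. By (1),

$$\frac{\mu}{\rho_{px}}\le\frac{\lambda^{5/2}}{6\sqrt d}. \tag{3}$$

Let $t\in Q(p,x)$. By (2) and (Q2), each $c_z$ lies within $9\sqrt d\,\varepsilon$ of the interval between $0$ and $\rho_{pz}$. Together with (Q3), this gives

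$$c_z\ge-\mu\ \ (z\in \mathrm{De}(p)),\qquad c_p\ge\lambda-\mu,\qquad c_x\le\mu .$$

*1. An inequality along each arc.* Let $b\to a$ be an arc of the tree, and put

$$m_a=\sum_{u\in \mathrm{De}(a)}t_u\rho_{au}^2\ \ge 0 .$$

We compute $\operatorname{Cov}(v,e_a)$ in two ways. Expanding $v$ and using Proposition 1(d),

$$\operatorname{Cov}(v,e_a)=-\omega_a\sum_{u\in \mathrm{De}(a)}t_ur_{pu}\rho_{au}.$$

Since $\rho_{pu}=\rho_{pa}\rho_{au}$ and $\sum t_u\le d$, this is within $d\varepsilon$ of $-\omega_a\rho_{pa}m_a$. Expanding $e_a$ instead,

$$\operatorname{Cov}(v,e_a)=c_a-\rho_{ba}c_b-\sum_{w\in \mathrm{Pa}(a)\setminus\{b\}}\rho_{wa}c_w .$$

Each such $w$ has $\rho_{pw}=0$, so $|c_w|\le9\sqrt d\,\varepsilon$. The last sum is thus at most $9d\varepsilon$ in absolute value. Hence

$$\big|\rho_{ba}c_b-c_a-\omega_a\rho_{pa}m_a\big|\le\mu. \tag{4}$$

*2. Covariances below $x$ are small.* We claim that $c_a\le2\mu/\lambda$ for all $a\in \mathrm{De}(x)$. This holds at $x$. If it holds at $b$ and $b\to a$, then (4) gives

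$$c_a\le\rho_{ba}c_b+\mu\le(1-\lambda/2)\,\frac{2\mu}{\lambda}+\mu=\frac{2\mu}{\lambda}.$$

*3. Candidates below $x$ are weakly correlated with $x$.* Let a proper descendant $a$ of $x$ be a candidate, and let $b$ be its parent in the tree. Choose $t\in Q(p,x)$ with $t_a=1$, so that $m_a\ge1$. By (4) and step 2,

$$\lambda\rho_{pa}\le\omega_a\rho_{pa}m_a\le(\rho_{ba}c_b+\mu)-c_a\le\frac{2\mu}{\lambda}+\mu\le\frac{3\mu}{\lambda}.$$

Since $\rho_{pa}=\rho_{px}\rho_{xa}$, inequality (3) yields $\rho_{xa}^2\le\lambda/(4d)$. This conclusion does not involve $t$.

*4. Conclusion.* Suppose that some $t\in Q(p,x)$ vanishes outside the candidates. As $t_x=0$ and $\sum t_u\le d$, step 3 gives $m_x\le\lambda/4$. Apply (4) to $p\to x$ and divide by $\rho_{px}$:

$$\lambda-\mu\le c_p\le m_x+\frac{c_x+\mu}{\rho_{px}}\le\frac\lambda4+\frac{2\mu}{\rho_{px}} .$$

Therefore $3\lambda/4\le3\mu/\rho_{px}$. But (3) gives $3\mu/\rho_{px}\le\lambda/2$, a contradiction. ■

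**Proof of Proposition 4.** We use only four facts: Proposition 1(a), the product formula along directed paths, $\rho_{xy}^2\le1-\lambda$ on arcs, and $\varepsilon\le\kappa\lambda/16$. Strong pairs have $|\rho_{px}|\ge\kappa/2$. Also, $r_{px}-r_{pm}r_{mx}$ is within $3\varepsilon$ of $\rho_{px}-\rho_{pm}\rho_{mx}$.

Suppose that $(p,x)\in A$ and the two nodes are not adjacent. Then there is a directed path from $p$ to $x$ whose last arc is $m\to x$, with $m\ne p$. We have $\rho_{px}=\rho_{pm}\rho_{mx}$, and hence

$$|\rho_{mx}|\ge(1+\lambda/2)|\rho_{px}|\ge|\rho_{px}|+2\varepsilon .$$

So $m\to x$ is strong and belongs to $A$, and $(p,x)$ is marked.

Now let $p\to x$ be a strong arc, and let $(m,x)\in A$ with $m\neq p$. There are three cases.

1. $m$ is an ancestor of another parent of $x$. Then $\rho_{pm}=0$.
2. $m$ is an ancestor of $p$. Then $\rho_{pm}\rho_{mx}=\rho_{pm}^2\rho_{px}$.
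3. $m$ is a child of $x$. Then $\rho_{pm}\rho_{mx}=\rho_{mx}^2\rho_{px}$.

In each case $|\rho_{px}-\rho_{pm}\rho_{mx}|\ge\lambda\kappa/2>6\varepsilon$. So $(p,x)$ is not marked. ■

**Proof of Theorem 2 and Corollary 1.** By Propositions 2 and 3, the set $A$ meets the hypotheses of Proposition 4. Thus $F$ is the set of strong edges of the skeleton. These have $|\rho_{xy}|\ge\kappa/2$ and include all edges with $|\rho_{xy}|\ge\kappa$. The upper bound on the sample size follows from (1).

For the lower bound, take a Gaussian model with a single arc of coefficient $\kappa$, placed on a uniformly random pair. Its divergence from the model without arcs is $-\frac12\ln(1-\kappa^2)\le\kappa^2$. So $N$ observations carry at most $N\kappa^2$ nats of information about the pair. Fano's inequality requires $N\kappa^2\ge\frac12\ln\binom n2-\ln2$. ■

**Proof of Theorem 3.** Let $G'$ consist of the arcs of $G$ that give edges of $F$.

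*1. Meaning of the clauses.* Clauses (b) say that $\mathrm{Pa}_H(x)=B(p,x)$ for every arc $p\to x$ of $H$. When they hold, $\mathrm{Reach}(p,x)$ is, for each such arc, the set of nodes reachable from $x$ in $H$. The remaining clauses then say that all arcs are admissible, that $H$ is acyclic, and that no two children of a node have a common descendant. In particular, every solution is simple and has at most $d$ parents per node.

*2. $G'$ is a solution.* Let $p\to x$ be an arc of $G'$. The other parents of $x$ are unrelated to $p$. A child $q$ of $x$ in $G'$ has $|\rho_{pq}|\ge\kappa^2/4>2\varepsilon$, and so is not. Hence $B(p,x)=\mathrm{Pa}_{G'}(x)$. This set $B$ has at most $d$ members, which are pairwise unrelated, and

$$\sum_{q\in B}r_{xq}^2\le1-\lambda+2d\varepsilon\le1-\lambda/2.$$

Write $\sum_{q\in B}\rho_{xq}q=x-e_x-y$, where $y$ is the contribution of the omitted parents. By Theorem 2, $\operatorname{Var}y\le d\kappa^2$. If $z$ is unrelated to $x$, then $|\operatorname{Cov}(x-e_x,z)|\le|\rho_{xz}|\le2\varepsilon$ by Proposition 1(d). Therefore

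$$\Big|\sum_{q\in B}r_{xq}r_{qz}\Big|\le2\varepsilon+\kappa\sqrt d+2d\varepsilon\le2\kappa\sqrt d .$$

So all the arcs of the simple graph $G'$ are admissible, and $G'$ is a solution.

*3. Comparison with another solution.* Let $H$ be any solution. By clauses (b), Lemma 1 applies. Fix $x\in K$ with $C(x)\ne\emptyset$. Admissibility gives $\omega_x^H\ge\lambda/2-2d\varepsilon\ge\lambda/4$ and $\sum_{c\in C(x)}|\rho_{xc}|\le\sqrt d$. For each $w$ occurring in $g$, it also gives

$$|\operatorname{Cov}(g,w)|=\Big|\sum_{c\in C(x)}\rho_{xc}\rho_{cw}\Big|\le2\kappa\sqrt d+2d\varepsilon\le3\kappa\sqrt d. \tag{5}$$

The absolute values of the coefficients of $g$ add up to at most $d$. Hence $\operatorname{Var}g\le3\kappa d^{3/2}$. The members of $C(x)$ are pairwise unrelated, so $|\operatorname{Cov}(f,c)|\le2\sqrt d\,\varepsilon$ for $c\in C(x)$. Lemma 1(b) now yields, for every arc $x\to c$ of $R$,

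$$|\rho_{xc}|\,|\omega^H_x-\omega_c|\le2\sqrt d\,\varepsilon+\sqrt{3\kappa}\,d^{3/4}\le2\sqrt\kappa\,d^{3/4}. \tag{6}$$

*4. The fit.* For every node put

$$\omega'_x=1-\sum_{q\in \mathrm{Pa}_{G'}(x)}\rho_{xq}^2,\qquad \omega^H_x=1-\sum_{q\in \mathrm{Pa}_H(x)}\rho_{xq}^2 .$$

Both lie in $[\lambda/4,1]$, they agree outside $K$, and $0\le\omega'_x-\omega_x\le d\kappa^2$. Since $\det\rho=\prod_x\omega_x$,

$$2L(H)=\sum_x\ln\frac{\operatorname{Var}(x\mid \mathrm{Pa}_H(x))}{\omega^H_x}+\sum_{x\in K}\ln\frac{\omega^H_x}{\omega'_x}+\sum_x\ln\frac{\omega'_x}{\omega_x}.$$

Using the numbers $\rho_{xq}$ as regression coefficients shows that $\operatorname{Var}(x\mid \mathrm{Pa}_H(x))\le\omega_x^H+2d\varepsilon$. So the first sum is at most $8nd\varepsilon/\lambda$. The third is at most $nd\kappa^2/\lambda$.

For the second sum, let $\varphi(s)=\int_0^1(1-u+us)^{-1}du$. Then $-\ln s=(1-s)\varphi(s)$ and $|\varphi'(s)|\le1/s$. By Lemma 1(a), the logarithms can be distributed over the reversed arcs:

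$$\sum_{x\in K}\ln\frac{\omega^H_x}{\omega'_x}=\sum_{x\to c\in R}\rho_{xc}^2\big(\varphi(\omega'_c)-\varphi(\omega_x^H)\big)\le\frac4\lambda\sum_{x\to c\in R}\rho_{xc}^2\,|\omega'_c-\omega_x^H| .$$

We have $\sum_R|\rho_{xc}|\le n\sqrt d$ and $\sum_R\rho_{xc}^2\le n$. By (6), the right side is at most $(4n/\lambda)(2\sqrt\kappa\,d^{5/4}+d\kappa^2)$. Adding the three bounds and using $8\varepsilon\le\kappa^2\le\sqrt\kappa$ gives $2L(H)\le14\,n\,d^{5/4}\sqrt\kappa/\lambda$.

*5. Markov equivalence.* Under the additional hypotheses, every arc has strength above $\kappa$, so $G'=G$. Each $C(x)$ has at most one member, because its members are unrelated children of $x$. If $C(x)=\{c\}$ and $c$ had another parent $w$, then $|\rho_{xc}\rho_{cw}|>3\kappa\sqrt d$, against (5). So the nodes of $K$ have at most one parent in each graph. All the other nodes have the same parents in both, and the head to head connections coincide. ■

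**Proof of Theorem 4.** Put $\theta=1-2\gamma$.

*1. Correlations.* The parents of a node $y$ are independent. Its conditional variance given them is at least $\gamma(1-\gamma)$, while its variance is at most $1/4$. Bessel's inequality gives $\sum_{x\in \mathrm{Pa}(y)}\rho_{xy}^2\le\theta^2$. Thus no node has more than $d=\lfloor\kappa^{-2}\rfloor$ parents.

Let $b\to a$ with $b\in \mathrm{De}(p)$. The other parents of $a$ are jointly independent of $(p,b)$. So $E[a\mid p,b]$ depends only on the binary variable $b$, and is affine in it. Hence $\rho_{pa}=\rho_{pb}\rho_{ba}$. A descendant at distance $j$ from $p$ therefore has correlation with $p$ between $\kappa^j$ and $\theta^j$ in absolute value. The facts used in the proof of Proposition 4 hold with $\lambda=1-\theta^2\ge2\gamma$.

*2. The test.* Choose constants in the following order:

- an integer $\ell\ge1$ with $\theta^\ell<\kappa/2$, and $s=d^2\ell$;
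- $\eta=\kappa\gamma^{2d+3}$;
- an integer $k\ge1$ with $2s\theta^k\le\eta/4$, and $\varepsilon=\gamma\kappa^k/8$.

Note that $\varepsilon\le\kappa\lambda/16$. Define $D(p,x\mid S)=E\,|\operatorname{Cov}(p,x\mid S)|$. Each value of $S$ determines a $2\times2$ table of joint probabilities $P_{ij}$, which contributes

$$\frac{|P_{00}P_{11}-P_{01}P_{10}|}{P_{00}+P_{01}+P_{10}+P_{11}}$$

to $D$. Without the absolute value, this quotient has partial derivatives in $[-1,1]$. So $D$ changes by at most the $\ell_1$ distance between two joint distributions.

By Hoeffding's inequality, $C\log(n/\alpha)$ observations give, with probability at least $1-\alpha$, an $\varepsilon$-estimate $r$ and estimates $\hat D$ within $\eta/8$ of $D$ for all $|S|\le d+s$. Assume that this happens.

Reject a strong pair $(p,x)$ if there is a set $\Pi\not\ni x$, of at most $d$ nodes forming strong pairs with $p$, such that

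$$\hat D(p,x\mid\Pi\cup W)\le\eta/2$$

for every set $W$ of at most $s$ nodes unrelated to $p$. Let $A$ consist of the other strong pairs. It can be computed in polynomial time. All the arcs are strong, so it suffices to verify the hypotheses of Proposition 4.

*3. Rejection.* Suppose that $x\notin \mathrm{De}(p)\cup \mathrm{Pa}(p)$, and take $\Pi=\mathrm{Pa}(p)$. A member of $W$ has correlation at most $2\varepsilon<\kappa^k$ with $p$ in absolute value. If it is a descendant of $p$, its distance from $p$ therefore exceeds $k$.

Generate the network from independent uniform variables $\xi_y$, setting $y=1$ when $\xi_y\le P(y=1\mid \mathrm{Pa}(y))$. Generate it a second time with only $\xi_p$ resampled, and let $W'$ be the new value of $W$. The values of $x$ and $\Pi$ are unchanged. Given $\Pi$, the original $p$ is independent of $(x,W')$. Hence $D(p,x\mid\Pi,W')=0$.

A proper descendant of $p$ can change only if every node after $p$ on its unique path has $\xi_y\in(\gamma,1-\gamma]$. Thus $P(W\ne W')\le s\theta^k$. It follows that $D(p,x\mid\Pi\cup W)\le2s\theta^k\le\eta/4$, and the pair is rejected.

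*4. Acceptance.* Let $p\to x$, and consider any allowed $\Pi$. Split it into $\Pi_1=\Pi\cap \mathrm{De}(x)$ and the remainder $\Pi_0$. Members of $\Pi_1$ are at distance less than $\ell$ from $p$. Let $T$ consist of $x$ and the nodes on the directed paths from $x$ to $\Pi_1$, so that $|T|\le d\ell$.

Let $W$ be the set of parents of nodes of $T$ that lie outside $T\cup\{p\}$. Then $|W|\le s$. No member of $W$ has a common ancestor with $p$. So $W$ is independent of $p$ and is allowed in the test.

The non-descendants of $x$, together with $T$, form a set closed under taking parents. Therefore

$$P(p=i,x=j,\pi_0,\pi_1,w)=a_i\;P(x=j\mid p=i,w)\;b_j ,$$

where $a_i=P(p=i,\pi_0,w)$ and $b_j=P(\pi_1\mid x=j,w)$.

Sampling the nodes in topological order shows that $b_j\ge\gamma^{|\Pi_1|}$. Each member of $\Pi_0\cup\{p\}$ has a common ancestor with $p$, and so is not an ancestor of any member of $W$. Sampling the ancestors of $W$ first gives $a_i\ge P(w)\gamma^{|\Pi_0|+1}$.

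Put $\delta(w)=P(x=1\mid p=1,w)-P(x=1\mid p=0,w)$. The table for $(\pi_0,\pi_1,w)$ has determinant $a_0a_1b_0b_1\delta(w)$ and total mass at most $P(w)$. Keeping one value of $\Pi$ for each $w$, we obtain

$$D(p,x\mid\Pi\cup W)\ge\gamma^{2d+2}\sum_wP(w)|\delta(w)|\ge\gamma^{2d+2}\,\big|P(x=1\mid p=1)-P(x=1\mid p=0)\big| .$$

The second inequality uses the independence of $W$ and $p$. The last difference equals $|\rho_{px}|\sqrt{\operatorname{Var}x/\operatorname{Var}p}\ge\kappa\gamma$. Hence $D\ge\eta$ and $\hat D>\eta/2$. No $\Pi$ rejects the arc, and Proposition 4 returns the skeleton. ■
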